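# Small Strong Horn Approximations Are NP-Hard to Find

Claude

*Autonomous unpublished manuscript*

**Abstract**

PAC algorithms approximate the implication theory of a formal context in time polynomial in the size of its canonical basis. We show that, for the strong Horn distance, this parameter cannot be replaced by the size of a smallest approximation unless NP ⊆ BPP. For every $\gamma>0$, it is NP-hard to distinguish two kinds of contexts of size $N$. In the first, at most $N$ implications give the correct closure of all but a $2^{-N^{\Omega(1)}}$ fraction of the attribute sets. In the second, any $2^{2^{(\log N)^{1-\gamma}}}$ implications give the wrong closure of almost every set. Unless 3SAT has a randomized $2^{n^{o(1)}}$-time algorithm, achieving error $1/2$ on contexts of the first kind requires time $2^{N^{1/(\log\log N)^{O(1)}}}$. Both results extend to frequency-aware approximation of one-hot encoded data, with promised error $N^{-1/3}$. For the ordinary Horn distance, quasi-polynomial time suffices when a sufficiently accurate small approximation exists.

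*Keywords:* Formal Concept Analysis, Hardness of Approximation, Horn Approximation, Implications, PAC Learning

## 1. Introduction

The canonical basis of a formal context may be exponentially larger than the context. It cannot even be computed in output-polynomial time unless P = NP, as Babin has recently shown [1]. Probably approximately correct (PAC) algorithms avoid the second difficulty. Building on [2, 3], they approximate the implication theory in time polynomial in the size of the canonical basis [4]. Yarullin and Obiedkov [5] reduce the number of queries needed and bound it in terms of the size of the returned implication set. They also propose a frequency-aware notion of approximation, intended in particular for one-hot encoded data and developed further in [6].

The first difficulty remains, since the returned set may be huge. Yet a very short list of implications can be an excellent approximation, as the discussion of $\{\varnothing\to M\}$ in [5] illustrates. One would therefore like an algorithm whose cost is governed by the size of a smallest good approximation.

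Our main contribution is a nearly exponential lower bound for this task under the strong Horn distance. It holds when the whole context is available, the distribution is uniform, and a linear number of implications are promised to achieve exponentially small error. Unless 3SAT has randomized subexponential algorithms, reaching error $1/2$ on such contexts of size $N$ takes time $2^{N^{1/(\log\log N)^{O(1)}}}$. We also prove NP-hardness of the corresponding gap problem and frequency-aware versions of both results.

We know of no earlier hardness result for this task. Among implication sets *equivalent* to a given one, a set with the fewest implications can be found in polynomial time [7]. The fewest Horn clauses are NP-hard to approximate within $2^{\log^{1-o(1)}n}$, where $n$ is the number of variables [8]. The closest results concern learning with DNF hypotheses. Polynomial-time proper learning of DNF is impossible unless NP = RP [9], even with membership queries [10]. Two-term DNF is hard to learn weakly with constantly many terms [11], and slightly superpolynomial bounds have been derived from set cover [12, 13].

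The reductions in [9–13] choose the distribution of examples. We have to encode the hard instance in a small context under a prescribed distribution, and to handle hypotheses that derive attributes in several steps. Our starting point is the known connection between low-error PCPs and red–blue covering [14, 15].

Section 2 fixes notation, and Section 3 states the problem. Section 4 contains the reduction, whose consequences are drawn in Section 5. Section 6 treats the ordinary Horn distance.

## 2. Preliminaries

### 2.1. Formal Contexts and Implications

A *formal context* $\mathbb K=(G,M,I)$ assigns to each object $g\in G$ an intent $g'\subseteq M$. Its *size* is $N=|G||M|$. The *closure* $X''$ of $X\subseteq M$ is the intersection of the object intents containing $X$, or $M$ if there are none. The set $X$ is *closed* if $X=X''$.

A set $X$ *refutes* an implication $P\to Q$ if $P\subseteq X$ and $Q\not\subseteq X$. It is a *model* of an implication set $\mathcal H$ if it refutes no member of $\mathcal H$. The least model containing $X$ is denoted by $\mathcal H(X)$. It is obtained from $X$ by repeatedly adding the conclusion of an implication whose premise is already present.

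### 2.2. Constraint Satisfaction

A *$q$-CSP* $\Phi$ has variables over an alphabet $\Sigma$ and a multiset $E$ of constraints. Each constraint is given by a table on a $q$-tuple of variables. We put $|\Phi|=q|E||\Sigma|^q$ and write $\operatorname{val}\Phi$ for the largest fraction of constraints that one assignment satisfies. Logarithms are binary.

We use two PCP theorems. Each maps a 3SAT instance of length $n$ to a $q$-CSP with $n^{O(1)}$ constraints, such that $\operatorname{val}\Phi=1$ if the instance is satisfiable and $\operatorname{val}\Phi\le\sigma$ otherwise.

- **(P1)** For every constant $\xi>0$, this can be done in polynomial time with $q=O(1)$, $|\Sigma|\le n^{O(1)}$ and $\sigma=2^{-(\log n)^{1-\xi}}$ ([16]; see also [17, Theorem 1.5]).
- **(P2)** For some constants $d,\beta>0$, it can be done with $q\le(\log\log n)^d$, $|\Sigma|\le n$ and $\sigma=n^{-\beta}$ [17, Theorem 1.4]. Writing out the tables then takes time $n^{O(q)}$.

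## 3. Competing with the Smallest Approximation

### 3.1. Horn Approximation

Fix a distribution on subsets $X\subseteq M$. Following [5], the *Horn distance* between $\mathcal H$ and $\mathbb K$ is the probability that exactly one of the statements "$X$ is closed" and "$X$ is a model of $\mathcal H$" holds. The *strong Horn distance* is $\Pr(\mathcal H(X)\ne X'')$, which is at least as large. Neither notion requires the implications to be valid in $\mathbb K$.

We consider two distributions: the uniform one and the *frequency distribution*. In the latter, the probability of $X$ is proportional to the number of objects whose intents contain $X$. Equivalently, one picks $g$ with probability proportional to $2^{|g'|}$ and then a uniform subset of $g'$ [18].

The output of the existing algorithm can be far larger than necessary.

**Example 1.** Let $|M|=m$, and let the closed sets be $M$ and all sets of size at most $2m/5$. Under the uniform distribution, $\{\varnothing\to M\}$ has strong distance at most $e^{-m/50}$.

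Consider the first $T=\lfloor e^{m/100}\rfloor$ samples drawn by Algorithm 4 of [5]. By Hoeffding's inequality, with probability at least
$$1-T(e^{-m/50}+2^{-m})-T^2e^{-9m/200}=1-o(1),$$
none of them is closed, while all their pairwise intersections are. Each sample $X$ is then a negative counterexample that refines no earlier premise, so the algorithm appends $X\to M$. It never deletes implications, and hence returns at least $T$ of them.

### 3.2. Problem Statement

We ask whether a different algorithm can avoid this behavior:

> Given $\mathbb K$, $s$ and $\epsilon$, and the promise that some $s$ implications are within distance $\eta$ of $\mathbb K$, find an implication set within distance $\epsilon$ in time polynomial in $N$, $s$ and $1/\epsilon$.

The task becomes easier as $\eta$ decreases. Membership, implication and sampling oracles can all be simulated from the context in polynomial time. Our lower bounds therefore also apply to algorithms that use these oracles.

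## 4. Contexts with Hidden Approximations

**Theorem 1.** *There are absolute constants $\alpha>0$ and $k_0$ with the following property. From a $q$-CSP $\Phi$ and an integer $k\ge k_0$, one can construct in time polynomial in $|\Phi|+k$ a context of size $N\ge|\Phi|+k^3$ such that, under the uniform distribution:*

1. *if $\operatorname{val}\Phi=1$, some set of at most $|M|$ implications has strong distance at most $2^{-N^\alpha}$;*
2. *if $\operatorname{val}\Phi\le k^{-20q}$, every set of at most $2^k$ implications has strong distance greater than $1-1/(2k)$.*

The proof occupies this section. A uniformly random attribute set will activate random elements of a covering instance. Certain attributes belong to the closure only if no blue element is active, so a premise that derives them must detect most blue elements. It can detect these only together with red ones, and every active red element it detects prevents it from firing. The cost of a cover thus appears in the exponent of the probability that the premise is useful.

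Throughout, $D=k^4$ and $t=|\Phi|+k^3$, and $k_0$ is sufficiently large.

### 4.1. From Constraints to Covers

The next lemma follows the usual list-decoding argument [15]. We add $t$ disjoint copies of the red elements.

**Lemma 1.** *In time polynomial in $t$, one can construct disjoint sets $B$ (blue) and $R$ (red) and a family $\mathcal S$ of subsets of $U=B\cup R$ such that:*

*(a) if $\operatorname{val}\Phi=1$, there are subfamilies $\mathcal C_1,\dots,\mathcal C_t$ and pairwise disjoint sets $R_1,\dots,R_t\subseteq R$, each of size $|B|$, with $\bigcup\mathcal C_i=B\cup R_i$;*

*(b) if $\operatorname{val}\Phi\le k^{-20q}$, every subfamily covering at least $|B|/D$ blue elements covers more than $D^2|B|$ red elements.*

*Proof.* Let $B=E\times[q]$ and $R=B\times\Sigma\times[t]$. For $u=(e,h)\in B$, let $v(u)$ be the $h$th variable of $e$. For each constraint $e$, each satisfying assignment $\tau$ to its variables, and each $i\in[t]$, include the set
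$$S_{e,\tau,i}=(\{e\}\times[q])\cup\{(u,\tau(v(u)),i)\mid u\in B,\ v(u)\text{ occurs in }e\}.$$
For (a), fix an assignment satisfying $\Phi$. Let $\mathcal C_i$ consist of the sets with third index $i$ that correspond to its restrictions.

For (b), suppose a subfamily covers at least $|B|/D$ blue and at most $D^2|B|$ red elements. Let $L(v)$ be the set of values given to $v$ by its members. Then $\sum_{u\in B}|L(v(u))|\le D^2|B|$. By Markov's inequality, the average list size over the $q$ positions of a constraint exceeds $2D^3$ for at most a $1/(2D)$ fraction of the constraints. Hence at least a $1/(2D)$ fraction are covered and have average list size at most $2D^3$.

Choose a value independently and uniformly from each nonempty list. By the inequality of arithmetic and geometric means, each of these constraints is satisfied with probability at least $(2D^3)^{-q}$. Thus
$$\operatorname{val}\Phi\ge(2D)^{-1}(2D^3)^{-q}>(2D)^{-4q}\ge k^{-20q},$$
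a contradiction. □

### 4.2. The Context

Let $w$ be the least integer such that $p=2^{-w}\le1/(t^3|U|)$. Set
$$r=\left\lfloor\frac1{2p^2|B|}\right\rfloor,\qquad \lambda=rp^2|B|\in[1/4,1/2].$$
A *cell* is a pair $c\in[k]\times[r]$, and the cells in $\{j\}\times[r]$ form *group* $j$. The attribute set is the disjoint union of the following:

- a *switch* $Z_{c,u}$ of $w$ attributes for each cell $c$ and each $u\in U\cup\{*\}$, where $Z_{c,*}$ is called the *gate* of $c$;
- a *bundle* $A_{c,S}$ of $t$ attributes for each cell $c$ and each $S\in\mathcal S$;
- $k$ single attributes $b_1,\dots,b_k$, called *heads*.

We specify objects by the attributes they *lack*. There is one object for each of the following sets:

- every switch;
- $Z_{c,*}\cup Z_{c,u}\cup\{a\}$, for every cell $c$, $S\in\mathcal S$, $u\in S$ and $a\in A_{c,S}$;
- $Z_{c,*}\cup Z_{c,u}\cup\{b_j\}$, for every $j$, every cell $c$ in group $j$, and $u\in B$.

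The context is constructed in time $t^{O(1)}$, and $t\le N\le t^{O(1)}$.

Given $X\subseteq M$, a switch is *off* if it is disjoint from $X$, and *on* otherwise. For uniform $X$, the switches are off independently with probability $p$. A pair $(c,u)$ with $u\in U$ is *active* if both $Z_{c,*}$ and $Z_{c,u}$ are off. We call the pair blue if $u$ is blue.

The complement of $X''$ is the union of those listed sets that are disjoint from $X$. This gives three rules:

- **(C1)** An attribute of a switch is in $X''$ iff the switch is on.
- **(C2)** An attribute $a\in A_{c,S}$ is in $X''$ iff $a\in X$ or no pair $(c,u)$ with $u\in S$ is active.
- **(C3)** The head $b_j$ is in $X''$ iff $b_j\in X$ or no blue pair in group $j$ is active.

In particular, which attributes of a cell lie in $X''$ depends only on the part of $X$ in that cell.

### 4.3. When Are Few Implications Sufficient?

*Proof of Theorem 1, part 1.* Take $\mathcal C_i$ and $R_i$ from Lemma 1(a). Let $\mathcal H^*$ consist of the implications
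$$\{z\}\to Z\qquad(Z\text{ a switch},\ z\in Z),$$
$$Z_{c,*}\to A_{c,S},\qquad \bigcup_{u\in S}Z_{c,u}\to A_{c,S}\qquad(c\text{ a cell},\ S\in\mathcal S),$$
$$\bigcup_{c\text{ in group }j}\ \bigcup_{S\in\mathcal C_i}A_{c,S}\to\{b_j\}\qquad(j\in[k],\ i\in[t]).$$
The last two lines contain $2kr|\mathcal S|+kt\le tkr|\mathcal S|$ implications, which is at most the number of bundle attributes. Hence $|\mathcal H^*|\le|M|$.

By (C1) and (C2), the sets $\mathcal H^*(X)$ and $X''$ agree outside the heads. Suppose that $X$ contains no entire bundle. Then the implication indexed by $(j,i)$ fires iff group $j$ has no active pair $(c,u)$ with $u\in B\cup R_i$. By (C3), an error at $b_j$ is possible only if, for *every* $i$, group $j$ has an active pair $(c,u)$ with $u\in R_i$.

The number $\nu$ of gates that are off in group $j$ is binomial with mean $rp=\lambda/(p|B|)\ge t^3/4$. By the Chernoff bound, $\nu\le3rp/2$ except with probability $e^{-t^3/48}$. Condition on such a state of the gates. The $t$ events above are then independent, since the $R_i$ are disjoint. Each has probability at most $\nu p|B|\le3\lambda/2\le3/4$.

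The strong distance is therefore at most
$$|M|2^{-t}+ke^{-t^3/48}+k(3/4)^t\le2^{-t/3}.$$
Since $N\le t^{O(1)}$, this is at most $2^{-N^\alpha}$ for a suitable $\alpha>0$. □

### 4.4. When Are Many Implications Necessary?

Assume now that $\operatorname{val}\Phi\le k^{-20q}$. A set $P\subseteq M$ *guards* a blue pair $(c,u)$ if it meets $Z_{c,*}$, $Z_{c,u}$, or a bundle $A_{c,S}$ with $u\in S$. Call $P$ *heavy* if it guards at least a $2/D$ fraction of the $kr|B|$ blue pairs.

**Lemma 2.** *If $P$ is heavy, then $\Pr(P\subseteq X'')\le e^{-k^5/16}$.*

*Proof.* In at least $kr/D$ cells, $P$ guards at least $|B|/D$ blue pairs. Fix such a cell $c$. Let $F_c$ be the event that some attribute of $P$ in this cell is missing from $X''$. We claim that
$$\Pr(F_c)\ge p^2D^2|B|/4.$$

If $P$ meets a switch of $c$, then $\Pr(F_c)\ge p$ by (C1). This suffices because $pD^2|B|\le k^8/t^3\le1$.

Otherwise, the sets $S$ with $A_{c,S}\cap P\ne\varnothing$ cover at least $|B|/D$ blue elements. By Lemma 1(b), they cover a set $R'$ of more than $D^2|B|$ red elements. Since $p|R'|\le1$, some pair $(c,u)$ with $u\in R'$ is active with probability
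$$p\bigl(1-(1-p)^{|R'|}\bigr)\ge p^2|R'|/2.$$
Given the switches and such a $u$, choose $S\ni u$ and $a\in A_{c,S}\cap P$. With probability $1/2$ we have $a\notin X$, and then $a\notin X''$ by (C2). This proves the claim.

The events $F_c$ are independent, so
$$\Pr(P\subseteq X'')\le\exp\left(-\frac{kr}{D}\cdot\frac{p^2D^2|B|}{4}\right)=e^{-kD\lambda/4}\le e^{-k^5/16}.\qquad\square$$

It remains to show that the other premises cannot follow the changes in the heads. We do so by resampling the active blue pairs.

*Proof of Theorem 1, part 2.* Let $|\mathcal H|\le2^k$, and call $X$ *correct* if $\mathcal H(X)=X''$.

A cell is *plain* for $X$ if either all its switches are on, or exactly two are off: the gate and one $Z_{c,u}$ with $u\in B$. Call $X$ *typical* if:

- **(T1)** $X''$ contains no heavy premise of $\mathcal H$;
- **(T2)** at least $k/8$ heads belong to $X''\setminus X$;
- **(T3)** every group has at least $r/2$ plain cells.

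Lemma 2 bounds the probability that (T1) fails. The events $b_j\in X''\setminus X$ are independent, each of probability at least $(1-\lambda)/2\ge1/4$, so the Chernoff bound applies to (T2). A cell fails to be plain with probability at most $(|U|+1)p\le2/t^3$, so Markov's inequality applies to (T3). Altogether,
$$\Pr(X\text{ is not typical})\le2^ke^{-k^5/16}+e^{-k/32}+4k/t^3.\tag{1}$$

Put two attribute sets in the same *class* if they have the same plain cells and agree outside the switches of these cells. For a uniform member of a class, the plain cells are independent. Each has at most one active pair, and a given blue pair in it is active with probability
$$\theta=\frac{p^2}{(1-p)^2+|B|p^2}\in[p^2,2p^2].$$

Consider a class containing a set $X$ that is both typical and correct. Let $J=\{j\mid b_j\in X''\setminus X\}$. Fix a derivation of $\mathcal H(X)$ from $X$. For $j\in J$, let $P_j$ be the premise of the implication that first adds $b_j$. Then $P_j\subseteq X''$, so $P_j$ is not heavy. Every head in $P_j$ belongs to $X$ or was added earlier.

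Draw $Y$ uniformly from the class. Let $\mathcal E$ be the event that some plain cell has a blue pair that is active in $Y$ and guarded by one of the $P_j$. Then
$$\Pr(\mathcal E)\le k\cdot\frac{2kr|B|}{D}\cdot2p^2=\frac{4k^2\lambda}{D}\le\frac2{k^2}.$$

Suppose that $\mathcal E$ does not occur. We claim that every attribute $a\in P_j$ other than a head lies in $Y''$.

- If its cell is not plain, then $X$ and $Y$ agree on that cell, and $a\in X''$ gives $a\in Y''$.
- If its cell is plain and $a\notin Y''$, then by (C1) and (C2) the cell has an active blue pair guarded by $\{a\}$. This would imply $\mathcal E$.

Suppose in addition that $Y$ is correct. Then $Y''$ is a model of $\mathcal H$. Since $X$ and $Y$ contain the same heads, induction along the fixed derivation gives $b_j\in Y''\setminus Y$ for all $j\in J$. By (C3), no blue pair is active in $Y$ in any of these groups. By (T2) and (T3), the groups contain at least $kr/16$ plain cells. The probability that none of these has an active pair is at most
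$$(1-|B|\theta)^{kr/16}\le e^{-k\lambda/16}\le e^{-k/64}.$$

Thus at most a $2/k^2+e^{-k/64}$ fraction of the class is correct. In a class that has no typical correct set, every correct set is accounted for by (1). Hence
$$\Pr(X\text{ is correct})\le2^ke^{-k^5/16}+e^{-k/32}+\frac{4k}{t^3}+\frac2{k^2}+e^{-k/64}<\frac1{2k}.\qquad\square$$

## 5. Hardness of Strong Approximation

### 5.1. Frequency-Aware Approximation

The construction carries over to the type of data for which the frequency distribution was proposed.

**Theorem 2.** *Theorem 1 also holds for the frequency distribution, with $N^{-1/3}$ in place of $2^{-N^\alpha}$ and $1-1/k$ in place of $1-1/(2k)$. The context can be taken to be the one-hot encoding of a table with binary features, with repeated rows allowed.*

*Proof.* Let $(G,M,I)$ be the context of Theorem 1, and let $N_0$ be its size. Use the attributes $M^+\cup M^-$, two disjoint copies of $M$. Give $g\in G$ the intent $(g')^+\cup(M\setminus g')^-$, and add $N_0^3$ objects with intent $M^+$. The new size satisfies $N_0\le N\le4N_0^4$.

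All object intents have the same cardinality. The frequency distribution is therefore a mixture in which the uniform distribution on subsets of $M^+$ has weight at least $1-N_0^{-2}$. For $X\subseteq M$, the new closure of $X^+$ is $(X'')^+$. In the satisfiable case, the copy of $\mathcal H^*$ over $M^+$ thus has strong distance at most $2^{-N_0^\alpha}+N_0^{-2}\le N^{-1/3}$.

For part 2, let $\mathcal H$ be a set of at most $2^k$ implications over $M^+\cup M^-$. Keep those with premises in $M^+$, and intersect their conclusions with $M^+$. Whenever $\mathcal H$ gives the correct closure of $X^+$, so does the resulting set, because the derivation never leaves $M^+$. By Theorem 1, the probability that $\mathcal H$ gives the correct closure is less than $1/(2k)+N_0^{-2}<1/k$. □

### 5.2. How Much Time Is Needed?

Call a context *compressible* if some set of at most $|M|$ implications has strong distance at most $2^{-N^\alpha}$ under the uniform distribution. In the frequency-aware setting, we require instead that the context be one-hot encoded and that the strong distance under the frequency distribution be at most $N^{-1/3}$. The next two theorems hold in both settings.

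**Theorem 3.** *Fix $0<\gamma<1$, and let $k(N)=2^{(\log N)^{1-\gamma}}$. It is NP-hard to distinguish compressible contexts from contexts in which every set of at most $2^{k(N)}$ implications has strong distance greater than $1-1/k(N)$.*

*Proof.* Apply (P1) with $\xi=\gamma/2$, followed by Theorem 1 or 2 with $k=\lfloor\sigma^{-1/(20q)}\rfloor$. The reduction takes polynomial time, and $N\le n^{O(1)}$. Since $\log k=\Omega((\log n)^{1-\gamma/2})$, we have $k\ge k(N)$ for all large $n$. □

**Theorem 4.** *There is an absolute constant $C$ for which the following holds. Suppose that a randomized algorithm, on every compressible context, returns with probability at least $2/3$ an implication set of strong distance at most $1/2$.*

1. *If it runs in polynomial time, then NP ⊆ BPP.*
2. *If it runs in time $2^{N^{1/(\log\log N)^C}}$, then 3SAT has a randomized $2^{n^{o(1)}}$-time algorithm.*

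*Proof.* Run the algorithm on a context produced by the reduction, stopping it when its time bound expires. If this bound is at most $2^k$, any output has at most $2^k$ implications. Its strong distance is then greater than $1-1/k$ in the unsatisfiable case. In the satisfiable case, the distance is at most $1/2$ with probability at least $2/3$. Sampling distinguishes these outcomes in time polynomial in $N$ and the output length. Part 1 follows by using the parameters of Theorem 3.

For part 2, use (P2) with $k=\lfloor n^{1/(\log\log n)^{d+1}}\rfloor$. For large $n$, we have $n^{-\beta}\le k^{-20q}$ and
$$k\le N\le n^{O((\log\log n)^d)}.$$
Consequently, $\log\log N\sim\log\log n$. Taking $C=2d+2$ gives
$$\frac{\log N}{(\log\log N)^C}=O\left(\frac{\log n}{(\log\log n)^{d+2}}\right)=o(\log k).$$
The time bound is therefore at most $2^k$, and the whole procedure takes time $2^{n^{o(1)}}$. □

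An exact basis can always be written down in time $2^{|M|}N^{O(1)}$. So the bound in part 2 has the right form, up to the factor $(\log\log N)^C$ in the second exponent. The sliding scale conjecture (see [17]) asserts (P1) with $\sigma=n^{-\Omega(1)}$. Under this conjecture, the same proof gives Theorem 3 with $k(N)=N^{\Omega(1)}$.

## 6. Can We Do Better for the Horn Distance?

For the ordinary Horn distance, only short premises matter. The following adaptation of Verbeurgt's greedy method [19] avoids the behavior seen in Example 1.

**Proposition 1.** *Let $m=|M|\ge2$ and $0<\epsilon\le1/2$. Under either distribution, suppose that some $s$ implications have Horn distance at most $\eta=\epsilon^2/(64sm)$. Given $s$, $\epsilon$ and labeled samples, one can find with probability at least $2/3$ a set of at most $8sm/\epsilon$ implications of Horn distance at most $\epsilon$, in time $m^{O(\log(s/\epsilon))}$.*

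*Proof.* Both distributions satisfy $\Pr(P\subseteq X)\le2^{-|P|}$. From the promised set, delete all implications with premises larger than $\ell=\lceil\log(4s/\epsilon)\rceil$. Split the rest into a set $\mathcal H_0$ of at most $sm$ implications with singleton conclusions. The non-closed models of $\mathcal H_0$ have mass at most $\eta+\epsilon/4$. Each member of $\mathcal H_0$ is refuted by closed sets of mass at most $\eta$.

Enumerate the implications $P\to\{a\}$ with $|P|\le\ell$. By sampling, retain all those refuted by closed sets of mass at most $\eta$, and none for which this mass exceeds $2\eta$.

Starting from $\mathcal H=\varnothing$, repeatedly add a retained implication that is refuted by non-closed models of $\mathcal H$ of mass at least $\epsilon/(8sm)$. Stop only when this mass is at most $\epsilon/(4sm)$ for every retained implication. Fresh samples give all the required estimates within the stated time and confidence.

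There are at most $8sm/\epsilon$ additions, which exclude closed sets of total mass at most $\epsilon/4$. At termination, the non-closed models of $\mathcal H$ have mass at most $(\eta+\epsilon/4)+sm\cdot\epsilon/(4sm)$. The total error is at most $\epsilon$. □

In the frequency-aware setting, a polynomial bound is again unlikely. We use the following theorem [20, 21]: for every constant $C$, it is W[1]-hard to distinguish graphs with a dominating set of size $\kappa$ from graphs with none of size at most $C\kappa$, where $\kappa$ is the parameter. A similar use of parameterized set cover appears in [12, 13].

**Proposition 2.** *For the frequency distribution, under the promise of Proposition 1, no randomized algorithm finds an implication set of Horn distance at most $\epsilon$ in time polynomial in $N$, $s$ and $1/\epsilon$, unless every problem in W[1] has a randomized fixed-parameter algorithm.*

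*Proof.* Take a graph with $v$ vertices. We may assume that $v$ is large and $\kappa\le\log v$, since otherwise exhaustive search takes time bounded by a function of $\kappa$. Form the disjoint union of $\lceil(\log v)/\kappa\rceil$ copies, with vertex set $V$. The gap is now between $\ell$ and $C\ell$, where $\log v\le\ell\le2\log v$.

Let $M_0=V\times[v^3]$, and let $\Gamma[x]$ be the closed neighborhood of $x\in V$. Obtain $W_x$ from $M_0\setminus(\Gamma[x]\times[v^3])$ by adding new attributes, private to $x$, until $|W_x|=|M_0|$. The object intents are $M_0$, all $W_x$, and all $W_x\setminus\{a\}$ with $a\in W_x$.

Every subset of $W_x$ is closed. A uniform subset $X$ of $M_0$ is non-closed with probability $1-o(1)$. When sampling by frequency, each of $M_0$ and the $W_x$ is selected with probability at least $1/|G|$.

Suppose that $\Delta$ is a dominating set of size at most $\ell$. Take the $s=v^3$ implications $\Delta\times\{i\}\to M_0$. No premise lies in any $W_x$, so the Horn distance is at most $(1-2^{-\ell})^{v^3}\le e^{-v}$.

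Suppose instead that no dominating set has size at most $C\ell$. Let $\mathcal H$ have distance at most $\epsilon_0=1/(6|V||G|)$. Then $X$ is a non-closed model with probability at most $\epsilon_0|G|$. Every premise within $M_0$ of size at most $C\ell$ lies in some $W_x$.

Fix $x$, and form a uniform subset $Y$ of $W_x$ by adding random private attributes to $X\cap W_x$. If $X$ refutes an implication with premise in $W_x$, then the closed set $Y$ refutes it with conditional probability at least $1/2$. Hence $X$ refutes such an implication with probability at most $2\epsilon_0|G|$. Summing over $x$ and including the longer premises gives
$$1-o(1)\le(1+2|V|)\epsilon_0|G|+|\mathcal H|2^{-C\ell},$$
and so $|\mathcal H|\ge v^C/4$.

The quantities $N$, $s$ and $1/\epsilon_0$ are bounded by a polynomial in $v$ that does not depend on $C$. For large enough $C$, a polynomial-time algorithm run with $\epsilon=\epsilon_0/2$ outputs fewer than $v^C/4$ implications. Estimating the distance of its output then decides the gap problem. □

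## 7. Summary and Outlook

PAC algorithms for implication theories are polynomial in the size of the exact basis. For the strong Horn distance, we have shown that they cannot be made polynomial in the size of a smallest approximation unless NP ⊆ BPP. The required time is nearly exponential unless 3SAT has randomized subexponential algorithms. Access to the whole context does not remove this obstacle, nor does weighting attribute sets by frequency. For the ordinary Horn distance, a sufficiently accurate small approximation can be exploited in quasi-polynomial time.

Two questions remain. The first is whether Theorem 3 holds with $k(N)=N^{\Omega(1)}$ without the sliding scale conjecture. The second concerns validity. The implications of $\mathcal H^*$ that derive heads are rarely wrong, but they are not valid in the context. Our proof therefore leaves open how much time is needed when an explicitly given context is promised to have a small strong approximation consisting of valid implications.

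## References

[1] M. Babin, Completeness of canonical closure representations is coNP-complete, arXiv:2607.18534 (2026).

[2] D. Angluin, M. Frazier, L. Pitt, Learning conjunctions of Horn clauses, Machine Learning 9 (1992) 147–164.

[3] H. Kautz, M. Kearns, B. Selman, Horn approximations of empirical data, Artif. Intell. 74 (1995) 129–145.

[4] D. Borchmann, T. Hanika, S. Obiedkov, Probably approximately correct learning of Horn envelopes from queries, Discrete Appl. Math. 273 (2020) 30–42.

[5] R. Yarullin, S. Obiedkov, From equivalence queries to PAC learning: The case of implication theories, Int. J. Approx. Reason. 127 (2020).

[6] S. Bansal, S. Kailasam, S. Obiedkov, Approximate computation of exact association rules, in: Proc. ICFCA, 2021.

[7] D. Maier, Minimum covers in the relational database model, J. ACM 27 (1980) 664–674.

[8] E. Boros, A. Gruber, Hardness results for approximate pure Horn CNF formulae minimization, Ann. Math. Artif. Intell. 71 (2014) 327–363.

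[9] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, T. Pitassi, The complexity of properly learning simple concept classes, J. Comput. Syst. Sci. 74 (2008) 16–34.

[10] V. Feldman, Hardness of approximate two-level logic minimization and PAC learning with membership queries, J. Comput. Syst. Sci. 75 (2009) 13–26.

[11] S. Khot, R. Saket, Hardness of minimizing and learning DNF expressions, in: Proc. FOCS, 2008.

[12] C. Koch, C. Strassle, L.-Y. Tan, Superpolynomial lower bounds for decision tree learning and testing, in: Proc. SODA, 2023.

[13] N. Bshouty, Superpolynomial lower bounds for learning monotone classes, arXiv:2301.08486 (2023).

[14] R. Carr, S. Doddi, G. Konjevod, M. Marathe, On the red-blue set cover problem, in: Proc. SODA, 2000.

[15] I. Dinur, S. Safra, On the hardness of approximating label-cover, Inf. Process. Lett. 89 (2004) 247–254.

[16] I. Dinur, E. Fischer, G. Kindler, R. Raz, S. Safra, PCP characterizations of NP: Toward a polynomially-small error-probability, Comput. Complexity 20 (2011) 413–504.

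[17] I. Dinur, P. Harsha, G. Kindler, Polynomially low error PCPs with polyloglog n queries via modular composition, in: Proc. STOC, 2015; arXiv:1505.06362.

[18] M. Boley, C. Lucchese, D. Paurat, T. Gärtner, Direct local pattern sampling by efficient two-step random procedures, in: Proc. KDD, 2011.

[19] K. Verbeurgt, Learning DNF under the uniform distribution in quasi-polynomial time, in: Proc. COLT, 1990.

[20] Y. Chen, B. Lin, The constant inapproximability of the parameterized dominating set problem, SIAM J. Comput. 48 (2019) 513–533.

[21] Karthik C. S., B. Laekhanukit, P. Manurangsi, On the parameterized complexity of approximating dominating set, J. ACM 66 (5) (2019).
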